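# Deadlocks of Counting Control Barrier Functions: Spare Agents and a Sharp Slope Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents often faces several *counting tasks* at once, each asking for a minimum number of agents in its own region. The quadratic program (QP) of Mitsos, Haesaert and Liu encodes two such tasks by smooth control barrier functions (CBFs), but guarantees only the prioritized one. We determine how large the set of initial states is from which the tasks block each other. We assume single integrators without nominal input, disjoint regions, regular task functions, and a small smoothing parameter. If the team has $s$ spare agents and the task functions are signed distances, every deadlock has at least $s+1$ unstable directions. The QP then fails on a set of Hausdorff codimension exactly $s+1$, as does a gradient controller for any number of tasks. No locally Lipschitz feedback that keeps the completed tasks stable does better. Unequal slopes can destroy this property. Suppose the regions are two balls, and the relaxed task demands $m$ agents and is $\beta\ge1$ times as steep as the other. Then the QP fails on a null set if $\frac{\beta-1}{\beta+1}(m-1)<s+1$, and on a set with nonempty interior if the opposite strict inequality holds.

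## I. Introduction

Counting tasks compete for agents. A fleet may have to send six drones to an incident while three remain on standby. A controller that assigns no drone in advance must split the fleet through feedback alone, and it can stall where the two demands balance. This raises a design question: how often does that happen, and how much does one more agent help?

Mitsos, Haesaert and Liu [1] encode a counting task by one smooth CBF and combine an invariance task and a convergence task in a QP. Their guarantee [1, Thm. IV.4] covers the task whose constraint is not relaxed. The combinatorial CBFs of [2] handle several counting constraints, but address invariance only.

CBF-based QPs are known to create undesired equilibria, which can be stable [3], [4]. A second-order stability test for a given equilibrium appears in [5]. Navigation functions [6] make every undesired equilibrium unstable, so that failure is confined to a null set. These results do not say how the instability depends on the size of a team. On the topological side, Kozlov [7] showed that the configurations occupying every vertex of a tree have the homotopy type of a wedge of $s$-spheres, where $s$ is the number of surplus agents. This suggests an obstruction in codimension $s+1$.

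In this paper, we prove that obstruction for arbitrary demands and show that the CBFs of [1], unchanged, attain it. We work with single integrators, zero nominal input, the regularity conditions of Assumption II.1, and a small smoothing parameter. We bound the number of unstable directions at every deadlock by an explicit function of the demands and the slopes of the task functions (Theorem III.3). For signed distances, this gives the exact dimension of the failure set (Theorems IV.1 and IV.3). For two balls, we locate the slope ratio at which an open set of failures appears (Theorem IV.4). The main tool is a trace identity for the Hessian of the counting CBF, combined with a concavity theorem of Marcus and Lopes [8].

Sec. II states the problem and Sec. III analyzes deadlocks. Sec. IV treats the closed loop, Sec. V revisits the case study of [1], and Sec. VI concludes.

## II. Preliminaries & Problem Formulation

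**Notation.** We write $[a]_+=\max\{a,0\}$, and $\dim$ for Hausdorff dimension. The $m^{\rm th}$ largest entry of $y\in\mathbb R^M$ is $y_{(m)}$. The $k^{\rm th}$ elementary symmetric polynomial is $Z_k$, with $Z_0=1$ and $Z_{-1}=0$. *Definable* means definable in the real exponential field, which is o-minimal [9]. Functions built from semialgebraic functions, $\exp$ and $\ln$ are definable, and so are their derivatives.

### A. System model

Consider $M$ agents $\dot x_i=u_i\in\mathbb R^n$, with stacked state $\mathbf x$ and input $\mathbf u$. There are $r\ge2$ tasks. Task $j$ asks for at least $m_j\ge1$ agents in $\mathcal C_j=\{h_j\ge0\}$. The regions are pairwise disjoint, and the number of *spare agents* is

$$s=M-\sum_j m_j\ge0 .$$

**Assumption II.1.** Each $h_j$ is $C^2$ and semialgebraic, tends to $-\infty$ at infinity, and satisfies $x^\top\nabla h_j(x)\le0$ for large $\|x\|$. There are $\rho,\kappa>0$ and $\beta_j\ge1$ such that:

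- **(a)** $\max h_j>\rho$.
- **(b)** If $h_j(x)\le\rho$, then $\nabla h_j(x)\ne0$ and $\nabla^2h_j(x)\succeq-\kappa\|\nabla h_j(x)\|^2I$.
- **(c)** Let $J(x)=\{j:h_j(x)\le\rho\}$. If $0$ lies in the convex hull of $\{\nabla h_j(x):j\in J(x)\}$, then $\|\nabla h_j(x)\|\le\beta_j\|\nabla h_l(x)\|$ for all $j,l\in J(x)$.

The slopes enter our results through

$$\Delta=\sum_j\frac{\beta_j-1}{\beta_j+1}(m_j-1),\qquad \nu=s+1-\lfloor\Delta\rfloor .$$

We call the task functions *signed distances* if $\|\nabla h_j\|=1$ wherever $h_j\le\rho$. We then take $\beta_j=1$, so that $\nu=s+1$.

**Example II.2.** For a ball with center $c$ and radius $R>\rho$, let $t_0=R-\rho$ and $h(x)=R-\psi(\|x-c\|)$. Here $\psi(t)=t$ for $t\ge t_0$, and $\psi(t)=(3t_0^4+6t_0^2t^2-t^4)/(8t_0^3)$ otherwise. This signed distance satisfies Assumption II.1 with $\kappa=1/t_0$. $\diamond$

### B. Counting CBFs

For $y\in\mathbb R^M$ and $z_i=e^{y_i}$, let $F_m(y)=\ln Z_m(z)-\ln Z_{m-1}(z)$. The CBF of [1, Sec. III] for task $j$ is

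$$H_j(\mathbf x)=\tau F_{m_j}\!\left(\frac{h_j(x_1)}\tau,\dots,\frac{h_j(x_M)}\tau\right)-\tau\ln\binom M{m_j}.$$

We call $\tau>0$ *admissible* if

$$\tau\le\frac{\rho}{8M},\qquad \varepsilon:=\tau\kappa nM+M^2e^{-\rho/(2\tau)}<1+\lfloor\Delta\rfloor-\Delta. \tag{1}$$

Every sufficiently small $\tau$ is admissible. For signed distances, $\tau M\le\min\{\rho/8,\,1/(2\kappa n)\}$ suffices.

Let $h_{j,(m_j)}$ be the $m_j^{\rm th}$ largest of the values $h_j(x_i)$. The error bound of [1, Sec. III-A] gives, for admissible $\tau$,

$$0\le h_{j,(m_j)}-H_j\le\tau\ln\left[\binom M{m_j}\binom M{m_j-1}\right]\le\frac\rho4. \tag{2}$$

### C. Problem formulation

For $\eta\ge0$, all tasks hold on the goal set $\mathcal A_\eta=\{\mathbf x:H_j(\mathbf x)\ge\eta\text{ for all }j\}$.

**Definition II.3.** The *failure set* $\mathcal F$ of a controller consists of the initial states whose trajectories do not converge to its goal set.

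**Problem II.4.** Determine $\dim\mathcal F$ for controllers built from the $H_j$, and compare it with the least dimension that feedback can achieve.

## III. Deadlocks of Counting CBFs

In this section, we compute the curvature of one CBF and use it to count the directions in which a stalled team can split.

### A. Derivatives of the CBF

Fix $1\le m\le M$, and let $w_i=\partial F_m/\partial y_i$ and $q_i=\partial\ln Z_{m-1}/\partial y_i$. Thus $q_i$ is the probability that agent $i$ belongs to a random $(m-1)$-agent subteam, drawn with probability proportional to the product of its $z_l$.

**Lemma III.1.**

**(i)** We have $\sum_iw_i=1$ and $\sum_iq_i=m-1$. The ratio $w_i/e^{-|y_i-y_{(m)}|}$ lies between two positive constants that depend only on $M$.

**(ii)** If $y_i>y_{(m)}$, then $q_i\ge1-Me^{-(y_i-y_{(m)})}$.

**(iii)** We have $\nabla^2F_m=\operatorname{diag}(w)-ww^\top-2N$, where $N\succeq0$ and $N_{ii}=w_iq_i$.

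**(iv)** If all $y_i$ are equal, then $\nabla^2F_m=\frac{M+1-2m}{M(M-1)}\left(I-\frac1M\mathbf 1\mathbf 1^\top\right)$.

*Proof.* **(i)** The two sums follow from homogeneity of $Z_k$. Let $a_k$ be $Z_k$ evaluated without $z_i$. Since $Z_k=a_k+z_ia_{k-1}$,

$$w_i=\frac{z_i\,(a_{m-1}^2-a_ma_{m-2})}{Z_mZ_{m-1}}.$$

By Newton's inequality, the bracket lies between $a_{m-1}^2/m$ and $a_{m-1}^2$. Let $P_k$ be the product of the $k$ largest $z_l$. Up to factors in $[1,2^M]$, $Z_k$ equals $P_k$, while $a_{m-1}$ equals $P_m/z_i$ if $z_i>z_{(m)}$ and $P_{m-1}$ otherwise. Substitution gives the claim.

**(ii)** An $(m-1)$-agent subteam that omits $i$ contains some $l$ with $y_l\le y_{(m)}$. Replacing $l$ by $i$ multiplies its weight by at least $e^{y_i-y_{(m)}}$. Each resulting subteam arises at most $M$ times.

**(iii)** The ratio $R=Z_m/Z_{m-1}$ is concave on the positive orthant [8]. The chain rule gives the stated formula with

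$$2N=-\operatorname{diag}(z)\,\nabla_z^2R\,\operatorname{diag}(z)/R\succeq0 .$$

Since $Z_k$ is affine in $z_i$, the second derivative of $\ln Z_k$ in $y_i$ is $\pi(1-\pi)$, where $\pi$ is the first derivative. Taking $\pi=q_i+w_i$ and $\pi=q_i$ gives $\partial^2F_m/\partial y_i^2=w_i-w_i^2-2w_iq_i$. Hence $N_{ii}=w_iq_i$.

**(iv)** The Hessian is permutation invariant and annihilates $\mathbf 1$. By (iii), its diagonal entries equal $(M+1-2m)/M^2$. ∎

Parts (i) and (iii) give the trace identity $\sum_iN_{ii}/w_i=m-1$. It limits the total concavity that one task can supply.

We write $w_{ij}$, $q_{ij}$ and $N_j$ for these quantities in task $j$. Let $g_{ij}=\nabla h_j(x_i)$ and, for a direction $\mathbf v$, let $b_j=(g_{ij}^\top v_i)_{i=1}^M$. Then

$$\nabla_{x_i}H_j=w_{ij}g_{ij},\qquad \mathbf v^\top\nabla^2H_j\mathbf v=\frac1\tau b_j^\top\nabla^2F_{m_j}b_j+\sum_iw_{ij}\,v_i^\top\nabla^2h_j(x_i)v_i. \tag{3}$$

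If $H_j\le\rho/4$, then by (2) some agent has $h_j(x_i)\le\rho/2$. Assumption II.1(b) therefore gives

$$H_j(\mathbf x)\le\rho/4\ \Longrightarrow\ \nabla H_j(\mathbf x)\ne0. \tag{4}$$

### B. Unstable directions

**Definition III.2.** A *deadlock* is a state $\mathbf x$, together with a nonempty set $J$ of tasks and multipliers $\lambda_j>0$, such that $\sum_{j\in J}\lambda_j\nabla H_j(\mathbf x)=0$ and $H_j(\mathbf x)\le\rho/4$ for $j\in J$.

**Theorem III.3.** Let Assumption II.1 hold and let $\tau$ be admissible. At every deadlock, the matrix $S=\sum_{j\in J}\lambda_j\nabla^2H_j$ is positive definite on a subspace of dimension at least $\nu$ that is orthogonal to all $\nabla H_j$, $j\in J$.

*Proof.* Sums over tasks run over $J$. Let $a_{ij}=\lambda_jw_{ij}>0$ and $\theta_j=2\beta_j/(1+\beta_j)\ge1$.

*Step 1: parked agents.* Call agent $i$ *parked* if $h_j(x_i)>\rho$ for some $j\in J$, and *free* otherwise. Let $k$ be the number of parked agents. By (2), $h_{j,(m_j)}\le\rho/2$ for $j\in J$. By Lemma III.1(ii), each parked agent thus has $q_{ij}\ge1-Me^{-\rho/(2\tau)}$ for some $j\in J$. Using $\sum_iq_{ij}=m_j-1$, we obtain

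$$\sum_{i\text{ free}}\sum_j\theta_jq_{ij}\le\sum_j(m_j-1)+\Delta-k+M^2e^{-\rho/(2\tau)}. \tag{5}$$

*Step 2: one direction per free agent.* Fix a free agent $i$, and let $D_i=\sum_ja_{ij}\|g_{ij}\|^2>0$. By (3), $\sum_ja_{ij}g_{ij}=0$. The triangle inequality and Assumption II.1(c) give

$$a_{ij}\|g_{ij}\|^2\le\|g_{ij}\|\sum_{l\ne j}a_{il}\|g_{il}\|\le\beta_j\left(D_i-a_{ij}\|g_{ij}\|^2\right),$$

that is, $2a_{ij}\|g_{ij}\|^2\le\theta_jD_i$. Define two quadratic forms on $\mathbb R^n$,

$$P_i(d)=\sum_ja_{ij}(g_{ij}^\top d)^2,\qquad Q_i(d)=2\sum_jq_{ij}a_{ij}(g_{ij}^\top d)^2+\tau\kappa D_i\|d\|^2 .$$

Then $\operatorname{tr}Q_i\le c_i\operatorname{tr}P_i$, where $c_i=\sum_j\theta_jq_{ij}+\tau\kappa n$. Hence some coordinate vector $d$ satisfies $0<Q_i(d)\le c_iP_i(d)$. Rescaling it gives $d_i$ with $P_i(d_i)=1$ and $Q_i(d_i)\le c_i$.

*Step 3: counting eigenvalues.* For $\xi\in\mathbb R^{M-k}$, set $v_i=\xi_id_i$ for free agents and $v_i=0$ for parked agents. The map $\xi\mapsto\mathbf v$ is injective. Define the symmetric matrix $B\succeq0$ by

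$$\xi^\top B\xi=2\sum_j\lambda_jb_j^\top N_jb_j+\tau\kappa\sum_{i\text{ free}}D_i\|v_i\|^2 .$$

Let $\mathcal L$ be the subspace on which $\nabla H_j^\top\mathbf v=\sum_iw_{ij}g_{ij}^\top v_i=0$ for all $j\in J$. These gradients are linearly dependent, so $\mathcal L$ has codimension at most $|J|-1$. On $\mathcal L$, the term $ww^\top$ in Lemma III.1(iii) contributes nothing. Thus (3) and Assumption II.1(b) give

$$\tau\,\mathbf v^\top S\mathbf v\ge\|\xi\|^2-\xi^\top B\xi,\qquad \xi\in\mathcal L. \tag{6}$$

By Lemma III.1(iii), $B_{ii}=Q_i(d_i)\le c_i$. By (5) and (1),

$$\operatorname{tr}B<\sum_j(m_j-1)+\lfloor\Delta\rfloor-k+1 .$$

Since $B\succeq0$, at most $\sum_j(m_j-1)+\lfloor\Delta\rfloor-k$ of its $M-k$ eigenvalues are at least one. The span of the remaining eigenvectors meets $\mathcal L$ in a subspace of dimension at least

$$M-\sum_j(m_j-1)-\lfloor\Delta\rfloor-(|J|-1)\ge\nu .$$

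By (6), $S$ is positive definite on the image of this subspace. ∎

## IV. Closed-Loop Analysis

We first bound the failure set from below for general feedback. We then give matching controllers, and finally examine unequal slopes.

### A. A limit on feedback

Say that task $j$ is met *deeply* if $h_{j,(m_j)}>\rho$. Given pairwise disjoint closed sets $\mathcal C_j^+\supseteq\mathcal C_j$, let $\mathcal T^+$ be the set of states with at least $m_j$ agents in each $\mathcal C_j^+$. A *capture set* is an open set $\mathcal U$ that contains every state meeting all tasks deeply, and whose trajectories remain in some such $\mathcal T^+$.

For example, suppose that $\mathcal A_\eta$ is Lyapunov stable, with $0\le\eta\le3\rho/4$. By (2), a small uniform neighborhood of $\mathcal A_\eta$ is a capture set, and every trajectory that never enters it fails.

**Theorem IV.1.** Let Assumption II.1(a) hold. Consider any locally Lipschitz, forward complete closed loop on an open set that contains all states meeting tasks $1,\dots,r-1$ deeply. Suppose it has a capture set $\mathcal U$. Let $\mathcal N$ consist of the states that meet tasks $1,\dots,r-1$ deeply and whose trajectories never enter $\mathcal U$. Then $\dim\mathcal N\ge Mn-s-1$.

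*Proof.* Choose points $c_j$ with $h_j(c_j)>\rho$. For $\zeta\in\mathbb R^{s+1}$, put $\zeta_{s+2}=0$, and consider the convex body

$$Q=\left\{\zeta:\max_{l\le s+2}\zeta_l-\min_{l\le s+2}\zeta_l\le1\right\}.$$

Define a Lipschitz map $X:Q\to\mathbb R^{Mn}$ as follows. Agent $i\le s+2$ is placed at $c_1+(\zeta_i-\min_l\zeta_l)(c_r-c_1)$. Of the other agents, $m_1-1$ are at $c_1$, $m_r-1$ are at $c_r$, and $m_j$ are at each remaining $c_j$.

Fix $\mathbf v$ in a sufficiently small ball around $0$. Then $X(\zeta)+\mathbf v$ meets tasks $1,\dots,r-1$ deeply for $\zeta\in Q$, and meets all tasks deeply for $\zeta\in\partial Q$.

Let $f:\mathbb R^n\to\mathbb R$ be continuous, equal to $1$ on $\mathcal C_r^+$ and to $-1$ on the other $\mathcal C_j^+$. Define

$$\varphi(\mathbf x)=(f(x_1),\dots,f(x_{s+1})).$$

On $\mathcal T^+$, at most $s$ agents lie outside $\bigcup_j\mathcal C_j^+$, so $\varphi\ne0$ there. With $\Phi_t$ denoting the flow, let $\varphi_t(\zeta)=\varphi(\Phi_t(X(\zeta)+\mathbf v))$.

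Take $\zeta\in\partial Q$. If $\max_l\zeta_l>0$, a maximizing index satisfies $i\le s+1$ and $f(x_i)=1$. Otherwise, a minimizing index satisfies $i\le s+1$, $\zeta_i=-1$ and $f(x_i)=-1$. In both cases, $\zeta$ and $\varphi_0(\zeta)$ have the same strict sign in some coordinate. The linear homotopy from $\varphi_0$ to the identity thus has no zero on $\partial Q$, so $\varphi_0$ has degree one at $0$.

Trajectories from the boundary remain in $\mathcal T^+$. Hence every $\varphi_t$ has degree one, and therefore has a zero in $Q$. The trajectory belonging to that zero has not entered $\mathcal U$ by time $t$. The sets of $\zeta$ whose trajectories avoid $\mathcal U$ up to time $t$ are thus nonempty, compact and nested. A common point gives $X(\zeta)+\mathbf v\in\mathcal N$.

It follows that the Lipschitz map $(\mathbf x,\zeta)\mapsto\mathbf x-X(\zeta)$ sends $\mathcal N\times Q$ onto a set containing a ball. Hence $Mn\le\dim(\mathcal N\times Q)\le\dim\mathcal N+s+1$, where the last step uses that $Q$ has box dimension $s+1$. ∎

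### B. Controllers that attain the limit

We need two standard facts. The second follows the saddle-avoidance argument of [10], [11].

**Proposition IV.2.** Let $\dot{\mathbf x}=\mathbf u(\mathbf x)$ be locally Lipschitz and forward complete.

**(i)** Let $W$ be a definable $C^1$ function on a bounded open set $O$, with $\|\nabla W\|\le C\|\mathbf u\|$ and $\dot W\le-\frac12\|\mathbf u\|^2$. Every trajectory that eventually stays in a compact subset of $O$ converges to a point.

**(ii)** Let $\mathcal E$ be a set of equilibria. Suppose that $\mathbf u$ is $C^1$ near each of them, and that its Jacobian there has at least $\nu$ positive eigenvalues. The states whose trajectories converge to a point of $\mathcal E$ form a set of dimension at most $Mn-\nu$.

*Proof.* **(i)** Along the trajectory, $W$ decreases to a limit $W_\infty$. If the limit is attained, the trajectory is stationary. Otherwise, Kurdyka's inequality [12, Thm. 1] gives a positive increasing $C^1$ function $\Psi$ with $\Psi'(W-W_\infty)\|\nabla W\|\ge1$ wherever $W-W_\infty$ is positive and small. Eventually $\frac d{dt}\Psi(W-W_\infty)\le-\|\mathbf u\|/(2C)$, so the trajectory has finite length.

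**(ii)** Apply the center-stable manifold theorem [13, Thm. III.7] to $\Phi_1$. Each point of $\mathcal E$ has a neighborhood in which all states whose orbits stay there lie on a $C^1$ disc of dimension at most $Mn-\nu$. Countably many of these neighborhoods cover $\mathcal E$. The set in question is then covered by countably many preimages of discs under the locally bi-Lipschitz maps $\Phi_k$, $k\in\mathbb N$. ∎

For $r=2$, we use the QP of [1] with zero nominal input, a linear class-$\mathcal K$ function, and priority given to task 1:

$$\min_{\mathbf u,\delta}\ \tfrac12\|\mathbf u\|^2+\tfrac p2\delta^2\quad\text{s.t.}\quad\nabla H_1^\top\mathbf u+\alpha H_1\ge0,\quad\nabla H_2^\top\mathbf u+\alpha H_2\ge-\delta. \tag{7}$$

The constants $\alpha,p>0$ are arbitrary. Task 1 is an invariance task if $H_1(\mathbf x(0))\ge0$, and a convergence task otherwise.

For general $r$, let tasks $1,\dots,r_0$ be invariance tasks, where $0\le r_0<r$. On $\mathcal D=\{H_j>0\text{ for }j\le r_0\}$, we use

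$$\mathbf u=-\nabla V,\qquad V=\sum_{j\le r_0}\frac{[\rho/4-H_j]_+^3}{H_j}+\sum_{j>r_0}[\rho/4-H_j]_+^3. \tag{8}$$

**Theorem IV.3.** Let Assumption II.1 hold and let $\tau$ be admissible. Consider either

**(i)** $r=2$ and the QP (7), with goal set $\mathcal A_0$, or

**(ii)** any $r\ge2$ and the controller (8), with goal set $\mathcal A_{\rho/4}$.

The closed loop is locally Lipschitz and forward complete. It keeps $\{H_1\ge0\}$ invariant in case (i), and $\mathcal D$ in case (ii). Its failure set satisfies

$$Mn-s-1\le\dim\mathcal F\le Mn-\nu .$$

In particular, $\dim\mathcal F=Mn-s-1$ whenever $\Delta<1$, which includes signed distances.

*Proof.* **(i)** *Regularity.* By (4), the QP is feasible, and $\nabla H_1\ne0$ whenever the first constraint is active. The active constraints are thus linearly independent in $(\mathbf u,\delta)$. Together with strong convexity, this makes the optimizer and the multipliers locally Lipschitz [14]. They satisfy

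$$\mathbf u=\lambda_1\nabla H_1+\lambda_2\nabla H_2,\qquad \lambda_1\ge0,\qquad \lambda_1(\dot H_1+\alpha H_1)=0,\qquad\lambda_2=p[-\dot H_2-\alpha H_2]_+ .$$

By (3), $u_i$ is a nonnegative combination of the vectors $\nabla h_j(x_i)$. Hence $\|x_i\|$ cannot grow when it is large, and bounded sets of initial states have uniformly bounded trajectories. Also $H_1(t)\ge e^{-\alpha t}H_1(0)$, which gives invariance.

*Limit points.* Let $V=\frac{p\alpha}2[-H_2]_+^2$. Monotonicity of $[\cdot]_+$ gives $\lambda_2\dot H_2\le p[-\alpha H_2]_+\dot H_2=-\dot V$. Since $\|\mathbf u\|^2=\lambda_1\dot H_1+\lambda_2\dot H_2$,

$$\dot V\le-\|\mathbf u\|^2-\alpha\lambda_1H_1\le-\|\mathbf u\|^2+Ce^{-\alpha t}[-H_1(0)]_+, \tag{9}$$

with $C$ uniform over bounded sets of initial states. Thus $V$ converges, and $\mathbf u\to0$ by Barbalat's lemma. If $V\to0$, the trajectory converges to $\mathcal A_0$.

Otherwise, every limit point has $\mathbf u=0$, $H_2<0$ and $\lambda_2>0$. By (4), it also has $\lambda_1>0$, and hence $H_1=0$. Every limit point is therefore a deadlock with $J=\{1,2\}$.

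*Convergence to one deadlock.* Cover the limit set by a finite union $O$ of open balls, on whose closure $\lambda_1,\lambda_2>0$ and $H_2<0$. Both constraints are active there. With $G$ the Jacobian of $(H_1,H_2)$,

$$\left(GG^\top+\operatorname{diag}(0,1/p)\right)\lambda=-\alpha(H_1,H_2)^\top .$$

The matrix is invertible because $\nabla H_1\ne0$. So $\lambda$ and $\mathbf u$ are definable and $C^1$ near the closure of $O$. Following Fletcher's augmented Lagrangian [15], let $W=V-\lambda_1H_1+\mu H_1^2$. Then

$$\nabla W=-(I+p\nabla H_2\nabla H_2^\top)\mathbf u+H_1(2\mu\nabla H_1-\nabla\lambda_1).$$

Since $\alpha H_1=-\nabla H_1^\top\mathbf u$ on $O$, we have $\|\nabla W\|\le C'\|\mathbf u\|$. For large $\mu$, we also have

$$\dot W\le-\|\mathbf u\|^2-2\mu\alpha H_1^2+|H_1|\,\|\nabla\lambda_1\|\,\|\mathbf u\|\le-\tfrac12\|\mathbf u\|^2 .$$

By Proposition IV.2(i), the trajectory converges to a single deadlock.

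*Upper bound.* At such a deadlock, both gradients are parallel to one unit vector $\mathbf n$. Let $\Pi=I-\mathbf n\mathbf n^\top$. Differentiating $\mathbf u=\sum_j\lambda_j\nabla H_j$ gives $\Pi\,D\mathbf u=\Pi S$. Differentiating $\nabla H_1^\top\mathbf u=-\alpha H_1$ gives $\mathbf n^\top D\mathbf u=-\alpha\mathbf n^\top$. Hence

$$D\mathbf u=\Pi S-\alpha\mathbf n\mathbf n^\top \tag{10}$$

(compare [5]). Its eigenvalues are $-\alpha$ and those of $\Pi S\Pi$ on $\mathbf n^\perp$. By Theorem III.3, at least $\nu$ of them are positive. Proposition IV.2(ii) gives the upper bound.

*Lower bound.* Choose $\epsilon>0$ so that the sets $\mathcal C_j^+=\{h_j\ge-\epsilon\}$ are disjoint. Let $\mathcal U$ be the interior of the set of states whose trajectories keep $H_1,H_2\ge-\epsilon$. By (9) and $H_1(t)\ge e^{-\alpha t}H_1(0)$, it contains $\mathcal A_0$. By (2), it is a capture set. Every bounded trajectory converging to $\mathcal A_0$ enters $\mathcal U$, so Theorem IV.1 applies.

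**(ii)** Write $V=\sum_j\phi_j(H_j)$ and $\lambda_j=-\phi_j'(H_j)\ge0$. The function $V$ is $C^2$, and $\mathbf u=\sum_j\lambda_j\nabla H_j$, so trajectories are bounded as in (i). Since $V$ does not increase, each trajectory stays in a compact subset of $\mathcal D$. By Proposition IV.2(i) with $W=V$, it converges to a critical point of $V$.

A critical point outside $\mathcal A_{\rho/4}$ is a deadlock with $J=\{j:H_j<\rho/4\}$. There,

$$D\mathbf u=S-\sum_{j\in J}\phi_j''(H_j)\nabla H_j\nabla H_j^\top .$$

This symmetric matrix is positive definite on the subspace of Theorem III.3, so Proposition IV.2(ii) gives the upper bound. The set $\{V<(\rho/4)^3\}$ is open, forward invariant, and lies between $\mathcal A_{\rho/4}$ and $\mathcal A_0$. It is a capture set, and Theorem IV.1 gives the lower bound. ∎

### C. The slope threshold

Theorem IV.3 gives a null failure set whenever $\Delta<s+1$. The next theorem shows that this threshold is exact, for all demands and in every dimension.

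**Theorem IV.4.** Let $\mathcal C_1,\mathcal C_2$ be disjoint balls. Let $h_1$ and $h_2/\beta$ be their signed distances from Example II.2, with $\beta\ge1$, so that $\Delta=\frac{\beta-1}{\beta+1}(m_2-1)$. For all sufficiently small $\tau$, the QP (7) behaves as follows.

**(i)** If $\Delta<s+1$, then $\mathcal F$ has Lebesgue measure zero.

**(ii)** If $\Delta>s+1$, there is a nonempty open set of initial states with $H_1>0$ from which all agents remain bounded away from $\mathcal C_2$.

*Proof.* Part (i) follows from Theorem IV.3 with $\beta_1=1$ and $\beta_2=\beta$. For (ii), note that $\beta>1$. We construct a trapping region.

*The region.* Let $c_1,c_2$ be the centers and $R_1$ the first radius. Let $d$ be the unit vector from $c_1$ toward $c_2$, and put $\bar x=c_1+R_1d$ and $R=\|\bar x-c_2\|$. Park $m_1-1$ agents anywhere in the ball $\{h_1\ge\rho\}$. On that ball, $h_2\le h_2(\bar x)-\beta\rho$. The other $K=s+m_2+1$ agents form a cluster

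$$x_i=\bar x+\tau\xi_id+\sqrt\tau\,\eta_i,\qquad\eta_i\perp d,$$

with coordinates $\omega=(\xi,\eta)$. As $\tau\to0$, the functions $H_1/\tau$ and $(H_2-h_2(\bar x))/\tau$ converge to

$$L_1=F_1\!\left(\Big(-\xi_i-\tfrac{\|\eta_i\|^2}{2R_1}\Big)_{i=1}^K\right)-\ln\binom M{m_1},\qquad L_2=F_{m_2}\!\left(\Big(\beta\xi_i-\tfrac{\beta\|\eta_i\|^2}{2R}\Big)_{i=1}^K\right)-\ln\binom M{m_2}.$$

Here $F_1$ and $F_{m_2}$ have $K$ arguments. Indeed, relative to the cluster, the parked variables $z_i$ tend to $\infty$ in task 1 and to $0$ in task 2. The convergence is uniform in the parked positions and in bounded $\omega$.

Choose $\omega^*=(\xi^*\mathbf 1,0)$ with $L_1(\omega^*)=0$. The gradient of $\beta L_1+L_2$ vanishes there. Its Hessian is negative definite in $\eta$ and has no mixed terms. By Lemma III.1(iv), on $\xi\perp\mathbf 1$ it equals the identity times

$$\frac{\beta(K-1)+\beta^2(K+1-2m_2)}{K(K-1)}=\frac{\beta(\beta+1)(s+1-\Delta)}{K(K-1)}<0 .$$

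By the second-order sufficient conditions, $\omega^*$ is the unique maximizer of $L_2$ on $\mathcal B\cap\{L_1\ge0\}$, for a small closed ball $\mathcal B$ around $\omega^*$. Let $\mathcal R$ be the compact set of states with $\omega\in\mathcal B$ and the parked agents in $\{h_1\ge\rho\}$.

*Maximizers are interior.* Consider the maximizers of $H_2$ on $\mathcal R\cap\{H_1\ge0\}$. The point $\omega^*$ is a limit of points with $L_1>0$. Uniform convergence therefore shows that maximizers exist for small $\tau$, and that their cluster coordinates tend to $\omega^*$. These coordinates are eventually interior to $\mathcal B$.

Suppose a parked agent $i$ has $h_1(x_i)=\rho$ at a maximizer. Lemma III.1(i) gives constants $c,C>0$, independent of $\tau$, with $w_{i1}\ge ce^{-\rho/\tau}$ and $w_{l2}\le Ce^{-\beta\rho/\tau}$ for every parked $l$. Move agent $i$ toward $c_1$ at unit speed, and the cluster along $d$ at speed $w_{i1}/2$. By (3), for small $\tau$,

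$$\dot H_1\ge w_{i1}/2>0,\qquad\dot H_2\ge\beta\left((1-o(1))\,w_{i1}/2-w_{i2}\right)>0 .$$

This contradicts maximality. Hence every maximizer is interior to $\mathcal R$.

*Trapping.* By compactness, there is a level $b$ below the maximum such that $H_2<b$ on $\partial\mathcal R\cap\{H_1\ge0\}$. The open set $\{\mathbf x\in\operatorname{int}\mathcal R:H_1>0,\ H_2>b\}$ is nonempty, as is seen by shifting the cluster of a maximizer slightly along $-d$.

For small $\tau$, all agents are bounded away from $\mathcal C_2$ on $\mathcal R$, so $H_2<0$ there. Along trajectories from the open set, $H_1\ge0$, and by (9) $H_2$ does not decrease while the state is in $\mathcal R$. These trajectories cannot reach $\partial\mathcal R$. ∎

## V. Case Study

We evaluate the results analytically for the emergency-response scenario of [1, Sec. V-B], using (7) and thus omitting its delivery objectives. There are $M=12$ planar drones, and $\tau=0.0074$. The prioritized emergency task has $h_1(x)=4-\|x-c\|^2$ with $c=(-7,2)$. The relaxed standby task has $h_2(x)=9-\|x\|^2$.

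### A. The original demands

Let $m_1=6$ and $m_2=3$, so $s=3$. Assumption II.1 holds with $\rho=1$ and $\kappa=1/6$. The gradients oppose each other only between the centers, so we may take

$$\beta_1=1.58>\frac{\sqrt{53}-\sqrt8}{\sqrt8},\qquad\beta_2=3.21>\frac{\sqrt{53}-\sqrt3}{\sqrt3}.$$

Then $\Delta\approx2.17$ and $\varepsilon<0.03$, so $\tau$ is admissible. Theorem IV.3 gives $20\le\dim\mathcal F\le22$ in $\mathbb R^{24}$. The relaxed task is thus also achieved asymptotically from almost every state. With the signed distances of Example II.2 and the same $\rho$ and $\tau$, the dimension is exactly $20$.

### B. A stable deadlock

Now let $m_1=3$ and $m_2=8$, so one drone is spare. Place all drones at the point $\bar x$ between the centers where $h_1(\bar x)=\tau\ln\binom{12}2$. Then $H_1=0$ and $H_2<0$.

The slopes $\gamma_j=\|\nabla h_j(\bar x)\|$ are $\gamma_1\approx3.98$ and $\gamma_2\approx10.58$. The state is an equilibrium of (7), with $\lambda_2=-p\alpha H_2$ and $\lambda_1\gamma_1=\lambda_2\gamma_2$. Let $d=c/\|c\|$. For $\sum_id^\top v_i=0$, (3) and Lemma III.1(iv) give

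$$\mathbf v^\top S\mathbf v=\frac{\lambda_1\gamma_1(7\gamma_1-3\gamma_2)}{132\,\tau}\sum_i(d^\top v_i)^2-\frac{\lambda_1+\lambda_2}6\|\mathbf v\|^2 .$$

Since $7\gamma_1<3\gamma_2$, this form is negative definite. By (10), the equilibrium is exponentially stable. All twelve drones stay at the edge of the emergency region, which needs only three, while the standby region is empty.

Describing the same two discs by signed distances removes the trap. Theorem IV.3 then gives $\dim\mathcal F=22$.

## VI. Conclusion

For single integrators with disjoint regions, signed-distance task functions and small $\tau$, the counting CBFs of [1] yield controllers that fail on a set of codimension exactly $s+1$. This is optimal among locally Lipschitz feedbacks with a capture set. For two balls with unequal slopes, an open set of failures appears once $\Delta$ exceeds $s+1$.

The results are asymptotic and give no convergence time. Escape may be slow, because the weights in Lemma III.1(i) can be exponentially small. We have not settled the borderline case $\Delta=s+1$, the exact dimension in general when $\Delta\ge1$, QPs with more than two constraints, or nonzero nominal inputs.
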